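\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry, booktabs, appendix}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ab}{\bar A}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
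\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Order of Play in Robust Control\\ with Gradient Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hamilton-Jacobi-Bellman-Isaacs equation with gradient uncertainty (GU-HJBI) of Qi (2025) is the upper equation of a game in which an adversary distorts the drift and shifts the value gradient within a set $\eps D\subset\R^n$. We ask whether this game has a value. For the linear-quadratic problem with nondegenerate noise, we give a necessary and sufficient condition for every compact convex $D$, in terms of its farthest points. For a fully actuated system the condition always fails: the upper value exceeds the lower value at every state and for every $\eps>0$. We then measure the gap. The two Hamiltonians differ at order $\eps^2$, but the two values differ by $O(\eps^3)$. Under full actuation we determine the exact order of the mean gap for every $D$, and show that it depends on $D$ alone. It is $\eps^{n+2}$ for an ellipsoid and $\eps^3$ for a box, with explicit constants. For $\ell_q$ balls there is a phase transition at $q=2+3/(n-1)$. The order is $\eps^{n+2}$ for $q>1$ below this threshold, gains a logarithm at it, and is $\eps^{3+3/(q-2)}$ above it.
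\end{abstract}

\noindent\textbf{Subject Classifications:} \\
\textbf{Games/group decisions, stochastic:} upper and lower values, Isaacs condition. \\
\textbf{Dynamic programming/optimal control:} robust linear-quadratic control. \\
\textbf{Mathematics, convexity:} farthest points, geometry of uncertainty sets.

\newpage

\section{Introduction}

Robust control treats a doubtful model as an opponent. In the multiplier formulation of \citet{HS}, the opponent adds a drift to the dynamics and pays a quadratic price for it. When the diffusion is uncontrolled, the two players' actions enter the Hamiltonian separately, so the order in which they move is irrelevant. The robust policy is then a best response to a single worst-case model.

\citet{Qi} gave the adversary a second instrument, motivated by the errors of learned value functions. The adversary may replace the gradient $\nabla V$ by $\nabla V+\delta$, with $\delta$ in a small set. In the resulting GU-HJBI equation the infimum over controls stands outside the supremum over $\delta$. An equally natural equation is obtained by evaluating the classical robust Hamiltonian at $\nabla V+\delta$ and taking the worst $\delta$. This reverses the order of play, and it leads to our question:

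\textit{Does it matter whether the gradient error is chosen before or after the control, and if so, by how much?}

There is a simple reason why it might. The perturbation $\delta$ contributes its inner product with the total drift, so the adversary profits from drift in any direction. Near an equilibrium, the controller would like to cancel the adversary's push, and the adversary would like to push in a direction the controller has not anticipated. This is a small game of matching pennies. We show that its effect on the value is governed by the shape of the uncertainty set.

\subsection{Related Literature and Contributions}

\paragraph{Gradient Uncertainty.} The equation and its linear-quadratic (LQ) version are due to \citet{Qi}, who expands the solution formally to second order in $\eps$. He also proposes three uncertainty sets (ball, box and ellipsoid), each of which gives a dual-norm penalty of order $\eps$. The lower equation is not considered there. Our results show that no second-order expansion can detect the order of play, and that the ball and the box, which look alike at first order, give gaps of different orders when $n\ge2$.

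\paragraph{Games Without the Isaacs Condition.} \citet{FS} identified the upper and lower values of a stochastic differential game with the solutions of two Isaacs equations. When the Hamiltonians differ, a value can be restored by mixed strategies \citep{BLQ,Sirbu} or by random priority rules \citep{HHS}. Recently \citet{GYK} studied both orders of play in Wasserstein robust control, giving a sufficient condition for equality and an example of strict inequality. In our problem, the general comparison argument bounds the difference of the values by that of the Hamiltonians, which gives $O(\eps^2)$ and no lower bound. We know of no earlier result that determines such a gap from the geometry of the uncertainty set.

\paragraph{Quadratic Minimax Problems and Convexity.} Static quadratic games with a spherical constraint on the maximizer are solved through a scalar multiplier by \citet{RMK}, building on the trust-region problem \citep{MS}. Our static calculation for ellipsoids uses the same idea, and we claim no novelty for it. For a general set, our two static values are the two compositions of an inf-convolution and a sup-convolution, the operations of \citet{LL}; see also \citet{Bernard}. It is classical that a compact set with unique farthest points is a singleton \citep[see][]{MSV}.

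\paragraph{Main Contributions.}
\begin{enumerate}
\item \textbf{Existence of a Value:} We characterize the systems and convex sets for which the LQ game has a value (Theorem \ref{thm:value}). Some nontrivial uncertainty set admits a value if and only if the system is underactuated.
\item \textbf{A Universal Law for the Gap:} We prove that the gap is $O(\eps^3)$ uniformly in the state. Under full actuation we compute the mean gap with relative error $O(\eps)$ and show that its order depends only on the uncertainty set (Theorem \ref{thm:gap}).
\item \textbf{Exact Constants:} We evaluate the leading term for all three of Qi's sets, with no assumption on actuation (Theorems \ref{thm:ellipsoid} and \ref{thm:box}).
\item \textbf{A Phase Transition:} We find the order for every $\ell_q$ ball. Every exponent in $[3,n+2]$ occurs (Theorem \ref{thm:lq}).
\end{enumerate}

Section \ref{sec:setup} defines the two values, and Section \ref{sec:value} decides when they agree. Section \ref{sec:gap} gives the general law for their difference, which Section \ref{sec:geometry} evaluates for specific sets. Section \ref{sec:conclusion} lists what remains open. The longer arguments are collected in the Appendices.

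\section{Problem Formulation and Background}
\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\Ball(w,r)$ for the Euclidean ball, and $\Ball_r=\Ball(0,r)$. The positive constants $c,C$ may change from line to line. They depend on the problem data, including $D$, but not on $\eps$. We write $f\asymp g$ when $cg\le f\le Cg$.

\subsection{The Robust Linear-Quadratic Problem}

Let $Z$ be an $m$-dimensional Brownian motion. The controller chooses $u\in\R^k$, and the adversary chooses $h\in\R^m$ and $\delta\in\eps D$. The state in $\R^n$ and the cost are
\begin{align}
dX_t&=(AX_t+Bu_t+\Sigma h_t)\,dt+\Sigma\,dZ_t,\qquad X_0=x,\label{eq:sde}\\
J(x;u,h,\delta)&=\E\int_0^\infty e^{-\rho t}\Big[X_t^TQX_t+u_t^TRu_t-\frac{|h_t|^2}{2\eta}+\delta_t^T(AX_t+Bu_t+\Sigma h_t)\Big]dt.\notag
\end{align}
Throughout we use the matrices
\[
S\coloneqq\Sigma\Sigma^T,\qquad N\coloneqq\tfrac12BR^{-1}B^T,\qquad E\coloneqq\eta S,\qquad K\coloneqq N-E.
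\]

\begin{assumption}[Standing Assumptions]\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $\rho,\eta>0$, $Q$ is symmetric, and $R$ and $S$ are positive definite.
\item[(A2)] The Riccati equation $\rho P=Q+A^TP+PA-2PKP$ has a symmetric solution $P_0$ for which $\Ab\coloneqq A-2KP_0$ is Hurwitz.
\item[(A3)] $D\subset\R^n$ is compact and convex and has more than one point.
\end{itemize}
\end{assumption}

The matrix $\Ab$ is the effective drift $A_{\mathrm{eff},0}$ of \citet{Qi}, whose perturbation analysis also relies on its stability. We call the system \emph{fully actuated} if $\rank B=n$, that is, if $N>0$. Otherwise it is \emph{underactuated}.

For $\eps=0$ the Hamiltonian is $H_0(x,p)=x^TQx+p^TAx-\frac12p^TKp$. The value is $V_0(x)=x^TP_0x+\Tr(SP_0)/\rho$, and the saddle point is $u_0(x)=-R^{-1}B^TP_0x$, $h_0(x)=2\eta\Sigma^TP_0x$. Under these feedbacks the state is an Ornstein-Uhlenbeck process with generator
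\[
\cL\phi=\tfrac12\Tr(S\nabla^2\phi)+(\Ab x)^T\nabla\phi .
\]
Its invariant law is the centered Gaussian $\pi$ with covariance $\Xi_\infty$, where $\Xi_t=\int_0^te^{s\Ab}Se^{s\Ab^T}ds$. Under $\pi$, the drift $\Ab x$ is a centered Gaussian vector $Y$ with covariance $\Theta\coloneqq\Ab\,\Xi_\infty\Ab^T>0$.

\subsection{The Two Orders of Play}

A strategy is a progressively measurable functional of the state path. It is \emph{admissible} if $u_t-u_0(X_t)$, respectively $h_t-h_0(X_t)$, is bounded. The bound is arbitrary, and it serves to make the infinite-horizon cost well defined. By Girsanov's theorem, every admissible pair gives a weak solution of \eqref{eq:sde} that is unique in law, and $\sup_t\E|X_t|^2<\infty$. Put
\[
\Phi(x,p,u,h,\delta)=x^TQx+u^TRu-\frac{|h|^2}{2\eta}+(p+\delta)^T(Ax+Bu+\Sigma h),
\]
and let $H^+=\inf_u\sup_{h,\delta}\Phi$ and $H^-=\sup_{h,\delta}\inf_u\Phi$. The two Isaacs equations are
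\begin{equation}\label{eq:isaacs}
\rho V=\tfrac12\Tr(S\nabla^2V)+H^\pm(x,\nabla V).
\end{equation}
The upper one is exactly the GU-HJBI equation. The lower one is the alternative from the Introduction, since $H^-(x,p)=\max_{\delta\in\eps D}H_0(x,p+\delta)$.

\begin{proposition}[The Two Values]\label{prop:wp}
For every $\eps>0$ and each sign, \eqref{eq:isaacs} has exactly one $C^2$ solution $V^\pm_\eps$ such that $W^\pm\coloneqq V_\eps^\pm-V_0$ is Lipschitz. Over admissible strategies,
\[
V_\eps^+=\min_u\sup_{h,\delta}J,\qquad V_\eps^-=\max_{h,\delta}\inf_uJ .
\]
Moreover $\|\nabla W^\pm\|_\infty\le C\eps$ for all $\eps>0$, and $\|\nabla^2W^\pm\|_\infty\le C\eps$ for small $\eps$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:wp}, which uses the algebraic Proposition \ref{prop:static} below.
\end{proof}

\section{Existence of a Value}
\label{sec:value}

\subsection{Reduction to a Static Game}

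For a probability measure $\mu$ on $D$, let $\bar\mu$ be its mean. For a symmetric matrix $T$, let $\Var_T\mu=\int(\delta-\bar\mu)^TT(\delta-\bar\mu)\,d\mu$. For $w\in\R^n$ define $\psi_w(\delta)=w^T\delta-\frac12\delta^TK\delta$ and
\begin{equation}\label{eq:mixed}
\Psi_w(\mu)\coloneqq\psi_w(\bar\mu)+\tfrac12\Var_E\mu=\int\psi_w\,d\mu+\tfrac12\Var_N\mu .
\end{equation}
The two static values and the \emph{static gap} are
\[
g^-(w)=\max_{\delta\in D}\psi_w(\delta),\qquad g^+(w)=\max_\mu\Psi_w(\mu),\qquad\gamma=g^+-g^-.
\]
These definitions make sense for any pair $N\ge0$, $E>0$, and we write $\gamma_{N,E}$ when the pair varies. Both $g^\pm$ are convex and Lipschitz, with subgradients in $D$. The function $\gamma$ is continuous, nonnegative and bounded.

\begin{definition}[Farthest Points]
For $v\in\R^n$, let $\cF(v)$ be the set of maximizers of $v^T\delta+\frac12\delta^TE\delta$ over $D$. These are the points of $D$ farthest from $-E^{-1}v$ in the norm $|\Sigma^T\cdot|$.
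\end{definition}

\begin{proposition}[Reduced Hamiltonians]\label{prop:static}
We have
\[
H^\pm(x,p)=H_0(x,p)+\eps^2g^\pm\big((Ax-Kp)/\eps\big).
\]
Every maximizer $\mu$ of $\Psi_w$ is concentrated on $\cF(w-N\bar\mu)$.
\end{proposition}
\begin{proof}
In either order, maximizing over $h$ produces the term $\frac12(p+\delta)^TE(p+\delta)$. Write $u=-\frac12R^{-1}B^Tp+\eps a$ and $w=(Ax-Kp)/\eps$, and replace $\delta$ by $\eps\delta$. The objective becomes
\begin{equation}\label{eq:scaled}
H_0(x,p)+\eps^2\big[a^TRa+\delta^T(w+Ba)+\tfrac12\delta^TE\delta\big],\qquad\delta\in D.
\end{equation}
The minimum of the bracket over $a$ is $\psi_w(\delta)$, which gives $H^-$. For $H^+$, replace the maximum over $\delta$ by a maximum over $\mu$. The averaged bracket is continuous, convex in $a$ and affine in $\mu$, and the set of measures is convex and weakly compact. By the minimax theorem \citep{Sion} we may minimize over $a$ first. This yields
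\[
w^T\bar\mu-\tfrac12\bar\mu^TN\bar\mu+\tfrac12\int\delta^TE\delta\,d\mu=\Psi_w(\mu).
\]
At a maximizer $\mu$, the derivative of this expression toward any $\mu'$ is
\[
\int\big[(w-N\bar\mu)^T\delta+\tfrac12\delta^TE\delta\big]\,d(\mu'-\mu)\le0 .
\]
Taking $\mu'$ to be a point mass in $\cF(w-N\bar\mu)$ proves the last claim.
\end{proof}

Thus $\gamma$ is also what the adversary gains by randomizing when it has to move first.

\subsection{A Farthest-Point Criterion}

\begin{theorem}[All or Nothing]\label{thm:value}
If $B^T\cF(v)$ is convex for every $v\in\R^n$, then $V_\eps^+\equiv V_\eps^-$ for every $\eps>0$. Otherwise $V_\eps^+(x)>V_\eps^-(x)$ for every $\eps>0$ and every $x\in\R^n$.
\end{theorem}
\begin{proof}
The convexity condition is equivalent to $\gamma\equiv0$. A fixed-point argument shows that the solution cannot avoid the set where $\gamma>0$. The details are in Appendix \ref{app:value}.
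\end{proof}

\begin{corollary}[Full Actuation]\label{cor:full}
If $\rank B=n$, then $V_\eps^+>V_\eps^-$ everywhere, for every $D$ and every $\eps>0$.
\end{corollary}
\begin{proof}
Let $y$ minimize $\max_{\delta\in D}(\delta-y)^TE(\delta-y)$. If the farthest point $\delta$ from $y$ were unique, this function would be differentiable at $y$, with gradient $2E(y-\delta)=0$. Then $D$ would be a point. So $\cF(-Ey)$ has at least two points. It lies on the surface of an ellipsoid and is therefore not convex. Since $B^T$ is injective, its image is not convex either.
\end{proof}

\section{The Size of the Gap}
\label{sec:gap}

We measure the gap both uniformly and on average over the stationary state:
\[
\Gamma(\eps)\coloneqq\int(V_\eps^+-V_\eps^-)\,d\pi .
\]
Its order is described by a quantity that involves none of the system matrices.

\begin{definition}[Flatness Profile]
Let $s_D(w)=\max_{\delta\in D}w^T\delta$. Define
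\[
\beta_D(w)\coloneqq\max_\mu\big[w^T\bar\mu+\tfrac12\Var_I\mu\big]-s_D(w)=\gamma_{I,I}(w),\qquad
\cM_D(r)\coloneqq\int_{\Ball_r}\beta_D(w)\,dw .
\]
\end{definition}

If $\delta^*$ maximizes $w^T\delta$ over $D$, then $\Var_I\mu\le\int|\delta-\delta^*|^2d\mu$ gives
\begin{equation}\label{eq:betaup}
\beta_D(w)\le\max_{\delta\in D}\big[\tfrac12|\delta-\delta^*|^2+w^T(\delta-\delta^*)\big].
\end{equation}
So $\beta_D(w)=0$ whenever $D$ fits inside the tangent ball $\Ball(\delta^*-w,|w|)$. For large $|w|$, the function $\beta_D$ sees only the nearly flat parts of the boundary.

\begin{theorem}[Universal Law for the Gap]\label{thm:gap}
For all sufficiently small $\eps>0$, the following hold.
\begin{enumerate}
\item[(i)] $0\le V_\eps^+(x)-V_\eps^-(x)\le C\eps^3$ for all $x\in\R^n$.
\item[(ii)] $\displaystyle\Big|\Gamma(\eps)-\frac{\eps^2}{\rho}\,\E\,\gamma(Y/\eps)\Big|\le C\eps^{n+3}\cM_D(1/\eps)$.
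\item[(iii)] If the system is fully actuated, then
\[
\Gamma(\eps)\asymp\eps^{n+2}\cM_D(1/\eps).
\]
The upper bound also holds for underactuated systems.
\end{enumerate}
Furthermore, $c\le\cM_D(r)\le Cr^{n-1}$ for $r\ge1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

The main obstacle in (iii) is that $\gamma$ and $\beta_D$ are not comparable pointwise. They can be supported in thin sets, and changing $K$ moves these sets by much more than their width. The next result compares their integrals instead. It requires no smoothness of $D$ and no sign condition on $K$.

\begin{proposition}[Comparison of Static Games]\label{prop:compare}
Let $N>0$, $N'\ge0$ and $0<2E'\le E$. There is a constant $C$ such that, for all $r>0$,
\[
\int_{\Ball_r}\gamma_{N',E'}\le C\int_{\Ball_{r+C}}\gamma_{N,E}.
\]
\end{proposition}
\begin{proof}
We transfer an optimal mixed strategy from one game to the other and then apply a covering argument. See Appendix \ref{app:compare}.
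\end{proof}

\section{Uncertainty Geometry and the Gap Exponent}
\label{sec:geometry}

\subsection{Balls and Ellipsoids}

Let $M>0$, and let $\omega_n$ be the volume of the unit ball. Define
\[
\lambda_+=\lambda_{\max}(M^{-1}E),\qquad\lambda_-=\max\{0,\lambda_{\max}(-M^{-1}K)\},
\]
\[
\kappa=\frac{\omega_n}{(n+2)\sqrt{\det M}}\int_{\lambda_-}^{\lambda_+}\det(K+\lambda M)\,d\lambda .
\]
Let $G(x,y)=\int_0^\infty e^{-\rho t}p_t(x,y)\,dt$, where $p_t$ is the transition density of $\cL$.

\begin{theorem}[Ellipsoidal Uncertainty]\label{thm:ellipsoid}
Let $D=\{\delta:\delta^TM\delta\le1\}$. The game has a value if and only if some $e\ne0$ satisfies $Ee=\lambda_+Me$ and $B^Te=0$. Otherwise $\kappa>0$, and
\[
\Gamma(\eps)=\frac{\kappa\,\eps^{n+2}}{\rho\,(2\pi)^{n/2}\sqrt{\det\Theta}}+O(\eps^{n+3}).
\]
For each fixed $x\ne0$,
\[
V_\eps^+(x)-V_\eps^-(x)=\frac{\kappa\,G(x,0)}{|\det\Ab|}\,\eps^{n+2}+O(\eps^{n+3}).
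\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

For the Euclidean ball, a value exists exactly when some direction of largest noise is orthogonal to all control directions. When it does not exist, the two values still agree through order $\eps^{n+1}$ at each $x\ne0$. Both LQ examples of \citet{Qi} are fully actuated, so neither has a value. Their mean gaps have order $\eps^3$ in one dimension and $\eps^4$ in two.

For $M=S$, every vector satisfies $Ee=\lambda_+Me$. This ellipsoid therefore gives a value for every underactuated system. Together with Corollary \ref{cor:full}, this shows that \emph{some set satisfying (A3) admits a value if and only if $\rank B<n$.}

\subsection{Boxes}

\begin{theorem}[Box Uncertainty]\label{thm:box}
Let $D=[-1,1]^n$. The game has a value if and only if $B=0$. Writing $a_+=\max\{a,0\}$, we have
\[
\Gamma(\eps)=\frac{\eps^3}{3\rho}\sum_{i=1}^n\frac{N_{ii}^2-(K_{ii})_+^2}{\sqrt{2\pi\Theta_{ii}}}+O(\eps^4).
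\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

With a ball, the order of play matters only when the whole drift vector is $O(\eps)$, which has probability of order $\eps^n$. With a box, it is enough for one actuated coordinate of the drift to be that small. In particular, the bound in Theorem \ref{thm:gap}(i) is sharp in every dimension.

\subsection{A Phase Transition Between the Ball and the Box}

\begin{theorem}[$\ell_q$ Uncertainty]\label{thm:lq}
Let the system be fully actuated and $n\ge2$. Let $D$ be the unit ball of $\ell_q$, and put $q_c=2+3/(n-1)$. As $\eps\to0$,
\[
\Gamma(\eps)\asymp
\begin{cases}
\eps^{n+2}, & 1<q<q_c,\\
\eps^{n+2}\log(1/\eps), & q=q_c,\\
\eps^{3+3/(q-2)}, & q_c<q<\infty .
\end{cases}
\]
If $D$ is any polytope, in particular if $q\in\{1,\infty\}$, then $\Gamma(\eps)\asymp\eps^3$.
\end{theorem}
\begin{proof}
We compute the order of $\cM_D$ in Appendix \ref{app:geometry} and apply Theorem \ref{thm:gap}(iii).
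\end{proof}

The transition occurs at $q=5$ in the plane and at $q=3$ in dimension four. Two contributions compete. States within $O(\eps)$ of the equilibrium contribute $\eps^{n+2}$. For $q>2$, states at unit distance whose drift is nearly normal to a flat part of the $\ell_q$ sphere contribute $\eps^{3+3/(q-2)}$. At $q_c$, all intermediate scales contribute equally.

\section{Conclusion}
\label{sec:conclusion}

Gradient uncertainty makes the order of play part of the model. In the LQ problem, a farthest-point condition decides whether the order matters, and under full actuation the flatness profile of the uncertainty set decides how much. The explicit Hamiltonian $\max_\delta H_0(x,p+\delta)$ can always replace the GU-HJBI Hamiltonian with a uniform error $O(\eps^3)$ in the value.

Our results are limited to linear dynamics with nondegenerate noise. For underactuated systems and general sets, we have the existence criterion, the upper bound and formula (ii) of Theorem \ref{thm:gap}, but no geometric description of the exact order. Theorem \ref{thm:ellipsoid} shows that such a description must involve the position of $\ker B^T$.

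\newpage
\begin{appendices}
\part*{Appendices}
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:wp}}\label{app:wp}
\begin{proof}
Let $\Lambda>0$ solve $\Lambda\Ab+\Ab^T\Lambda=-I$, and put $|x|_*=(x^T\Lambda x)^{1/2}$. Then $x^T\Lambda\Ab x=-\frac12|x|^2$, and $e^{t\Ab}$ is a contraction for $|\cdot|_*$. Let $d=\max_D|\delta|$. Fix $c_1$ such that $d|\Ab z|\le\rho c_1|z|_*$ for all $z$, and let $c_2=c_1\|\Lambda\|^{1/2}$.

By Proposition \ref{prop:static}, $V_0+W$ solves \eqref{eq:isaacs} if and only if
\begin{equation}\label{eq:W}
\rho W=\cL W+\cN^\pm(x,\nabla W),\qquad
\cN^\pm(x,p)=-\tfrac12p^TKp+\eps^2g^\pm\big((\Ab x-Kp)/\eps\big).
\end{equation}
From now on we replace $p$ in the quadratic term by its projection onto $\Ball_{c_2\eps}$. Step 2 shows that this truncation is inactive. With it,
\begin{equation}\label{eq:Nlip}
|\cN^\pm(x,p)-\cN^\pm(y,p')|\le\rho c_1\eps|x-y|_*+C\eps|p-p'|.
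\end{equation}

\textbf{Step 1: Existence.} Let $\chi=a_1(1+|x|_*^2)^{1/2}+a_2$. Its first and second derivatives are bounded, and $(\Ab x)^T\nabla\chi\le0$. Choose $a_1$ large and then $a_2$ large. By \eqref{eq:Nlip}, $\chi$ is then a supersolution and $-\chi$ a subsolution.

We use the following form of the theorem of \citet{AC}. On a smooth bounded domain, consider a uniformly elliptic semilinear Dirichlet problem with smooth linear part and a locally Lipschitz nonlinearity of at most quadratic growth in the gradient. Between any ordered classical subsolution and supersolution there is a solution in $W^{2,s}$, $s>n$.

Apply this on $\Ball_j$ with zero boundary data. The solutions are bounded by $\chi$ in absolute value, and $\cN^\pm$ grows linearly in $p$. Interior $W^{2,s}$ and Schauder estimates \citep[Chapters 6 and 9]{GT} therefore give local $C^{2,\alpha}$ bounds independent of $j$. A subsequence converges to a $C^2$ solution $W$ on $\R^n$ with $|W|\le\chi$.

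\textbf{Step 2: Gradient Bound.} For $\theta>0$, the function
\[
W(x)-W(y)-c_1\eps|x-y|_*-\theta(|x|_*^2+|y|_*^2)
\]
attains its maximum. If the maximum is positive, then $x\ne y$ there. Put $\xi=c_1\eps\Lambda(x-y)/|x-y|_*$. The first-order conditions, and the second-order condition in the directions $(z,z)$, give
\[
\nabla W(x)=\xi+2\theta\Lambda x,\qquad\nabla W(y)=\xi-2\theta\Lambda y,\qquad\nabla^2W(x)-\nabla^2W(y)\le4\theta\Lambda .
\]
Subtract the equations at $x$ and $y$, and use $\xi^T\Ab(x-y)\le0$ and \eqref{eq:Nlip}:
\[
\rho(W(x)-W(y))\le\rho c_1\eps|x-y|_*+\theta\big[2\Tr(S\Lambda)-|x|^2-|y|^2+C\eps(|x|+|y|)\big].
\]
The bracket is bounded above, so the maximum is at most $O(\theta)$. Letting $\theta\to0$ gives $|W(x)-W(y)|\le c_1\eps|x-y|_*$ for all $x,y$. Hence $|\nabla W|\le c_2\eps$.

\textbf{Step 3: Hessian Bound.} Let $T_t$ be the semigroup of $\cL$, and let $\cR=\int_0^\infty e^{-\rho t}T_t\,dt$. If $\xi_t$ is a centered Gaussian vector with covariance $\Xi_t$, then
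\begin{equation}\label{eq:mehler}
T_t\phi(x)=\E\,\phi(e^{t\Ab}x+\xi_t),\qquad
\nabla T_t\phi(x)=\E\big[\phi(e^{t\Ab}x+\xi_t)\,e^{t\Ab^T}\Xi_t^{-1}\xi_t\big].
\end{equation}
Here $c(t\wedge1)I\le\Xi_t\le C(t\wedge1)I$. It\^o's formula gives $W=\cR\phi$ with $\phi=\cN^\pm(\cdot,\nabla W)$.

Let $\omega(r)=\sup\{|\nabla W(x)-\nabla W(y)|:|x-y|_*\le r\}$, which is finite by Step 2. By \eqref{eq:Nlip}, \eqref{eq:mehler} and the contraction property,
\[
\omega(r)\le C\eps\,(r+\omega(r))\int_0^\infty e^{-\rho t}(1+t^{-1/2})\,dt .
\]
For small $\eps$ this gives $\omega(r)\le C\eps r$.

\textbf{Step 4: Verification and Uniqueness.} Let $V$ be any $C^2$ solution of \eqref{eq:isaacs} with $V-V_0$ Lipschitz. For admissible strategies, It\^o's formula and the moment bound give
\[
J=V(x)+\E\int_0^\infty e^{-\rho t}\big[\Phi(X_t,\nabla V(X_t),u_t,h_t,\delta_t)-H^\pm(X_t,\nabla V(X_t))\big]dt .
\]
Take the upper sign. The minimizing $a$ in \eqref{eq:scaled} is bounded, since it minimizes $a^TRa$ plus a uniformly Lipschitz function. So the minimizing feedback $u$ is admissible, and it guarantees $J\le V$. Conversely, given an admissible $u$, take a Borel selection of the maximizing $\delta$ and put $h=\eta\Sigma^T(\nabla V+\delta)$. This reply is admissible and gives $J\ge V$. Thus $V=\min\sup J$.

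For the lower sign, let $\delta$ maximize $H_0(x,\nabla V+\delta)$ and define $h$ by the same formula. This guarantees $J\ge V$. Against any admissible $(h,\delta)$, the admissible reply $u=-\frac12R^{-1}B^T(\nabla V+\delta)$ gives $J\le V$. Thus $V=\max\inf J$. These representations imply uniqueness.
\end{proof}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}
\begin{proof}
\textbf{Step 1: The Static Criterion.} Take $v\in\R^n$ and $z\in\operatorname{conv}\cF(v)$, and put $w=v+Nz$. By Proposition \ref{prop:static}, every $w$ has such a representation. Completing the square gives
\[
\Psi_w(\mu)=\int\big(v^T\delta+\tfrac12\delta^TE\delta\big)d\mu-\tfrac12(\bar\mu-z)^TN(\bar\mu-z)+\tfrac12z^TNz .
\]
A measure on $\cF(v)$ with mean $z$ maximizes the first two terms simultaneously. So the maximizers of $\Psi_w$ are exactly the measures on $\cF(v)$ with $B^T\bar\mu=B^Tz$. Now $\gamma(w)=0$ if and only if some maximizer is a point mass, that is, $B^Tz\in B^T\cF(v)$. Hence $\gamma\equiv0$ if and only if every $B^T\cF(v)$ is convex.

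\textbf{Step 2: An Equation for the Gap.} Let $U=V_\eps^+-V_\eps^-$, and define
\[
w_\eps(x)=\Ab x-K\nabla W^+(x),\qquad F(x)=\eps^2\gamma\big(w_\eps(x)/\eps\big).
\]
By \eqref{eq:Nlip}, $\cN^-(x,\nabla W^+)-\cN^-(x,\nabla W^-)=b^T\nabla U$ for a Borel vector field $b$ with $|b|\le C\eps$. Subtracting the two equations \eqref{eq:W} gives
\begin{equation}\label{eq:U}
\rho U=\cL U+b^T\nabla U+F .
\end{equation}
Therefore $U(x)=\E_x\int_0^\infty e^{-\rho t}F(X_t)\,dt$, where $X$ has generator $\cL+b^T\nabla$. By Girsanov's theorem, the law of $X_t$ is equivalent to Lebesgue measure for $t>0$. The function $F$ is continuous and nonnegative. So $U\equiv0$ if $F\equiv0$, and $U>0$ everywhere otherwise.

\textbf{Step 3: Surjectivity.} For any $z$, the map $x\mapsto\Ab^{-1}(z+K\nabla W^+(x))$ is continuous with bounded range. By Brouwer's theorem it has a fixed point, at which $w_\eps(x)=z$. Thus $w_\eps$ is onto, and $F\equiv0$ if and only if $\gamma\equiv0$.
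\end{proof}

\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}
\begin{proof}
Primes refer to the pair $(N',E')$. Choose $\nu>0$ with $N\ge\nu I$.

\textbf{Step 1: Regularity.} The function $z\mapsto\max\{\frac12\int\delta^TE\delta\,d\mu:\bar\mu=z\}$ is concave and upper semicontinuous on $D$. Subtracting it from $\frac12z^TNz$ gives a $\nu$-strongly convex function on $D$ whose Legendre transform is $g^+$. Hence $\nabla g^+$ exists and is $\nu^{-1}$-Lipschitz. This has two consequences.

First, if $\zeta\in\partial g^-(w)$, then for all $y$,
\[
g^-(w)+\zeta^Ty\le g^+(w+y)\le g^+(w)+\nabla g^+(w)^Ty+|y|^2/(2\nu).
\]
Optimizing over $y$ gives
\begin{equation}\label{eq:grad}
|\zeta-\nabla g^+(w)|^2\le2\gamma(w)/\nu .
\end{equation}
Second, $\gamma-|\cdot|^2/(2\nu)$ is concave, so $\gamma(w+y)\ge\frac12\gamma(w)+\frac12\gamma(w+2y)-|y|^2/(2\nu)$. Since $\gamma\ge0$,
\begin{equation}\label{eq:ball}
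\gamma\ge\tfrac14\gamma(w)\quad\text{on }\Ball(w,\varrho(w)),\qquad\text{where }\varrho(w)\coloneqq\sqrt{\nu\gamma(w)/2}.
\end{equation}

\textbf{Step 2: Transfer of a Mixed Strategy.} Define the Lipschitz map $\Pi(w)=w+(K'-K)\nabla g^+(w)$. We claim that for every $w'$ there is a $w$ with
\begin{equation}\label{eq:transfer}
\gamma'(w')+|w'-\Pi(w)|^2\le C\gamma(w).
\end{equation}
Let $\mu'$ maximize $\Psi'_{w'}$. Write $z$ for its mean, and put $\sigma=\frac12\Var_{E'}\mu'$ and $v=w'-K'z$. Since $z\in D$, \eqref{eq:mixed} gives $\gamma'(w')\le\sigma$. Since $\mu'$ is concentrated on $\cF'(w'-N'z)$, every $\delta\in D$ satisfies
\[
(w'-N'z)^T\delta+\tfrac12\delta^TE'\delta\le(w'-N'z)^Tz+\tfrac12z^TE'z+\sigma .
\]
Bounding $\frac12\delta^TE'\delta$ below by its tangent plane at $z$, we obtain
\begin{equation}\label{eq:cap}
v^T(\delta-z)\le\sigma\qquad\text{for all }\delta\in D.
\end{equation}

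Fix $\tau=1/(1+\|K\|)$. Let $y$ minimize the coercive convex function $g^-(v+Kz+y)-z^Ty+\frac\tau2|y|^2$, and set $w=v+Kz+y$. Then $\zeta\coloneqq z-\tau y$ belongs to $\partial g^-(w)$. Hence $\zeta$ is the mean of a measure $\mu$ concentrated on the maximizers of $\psi_w$.

The second expression in \eqref{eq:mixed} gives $\frac12\Var_N\mu\le\gamma(w)$. Since $N\ge\nu I$,
\[
g^-(w)=\int\psi_w\,d\mu=\psi_w(\zeta)-\tfrac12\Var_K\mu\le\psi_w(\zeta)+\|K\|\gamma(w)/\nu .
\]
Expanding the quadratic $\psi_w$ about $z$ and using \eqref{eq:cap} with $\delta=\zeta$,
\[
\psi_w(\zeta)-\psi_w(z)=v^T(\zeta-z)-\tau|y|^2-\tfrac{\tau^2}2y^TKy\le\sigma-\tfrac\tau2|y|^2 .
\]
On the other hand, $E\ge2E'$ gives $g^+(w)\ge\Psi_w(\mu')\ge\psi_w(z)+2\sigma$. These three inequalities combine to
\[
(1+\|K\|/\nu)\,\gamma(w)\ge\sigma+\tfrac\tau2|y|^2 .
\]
Finally,
\[
w'-\Pi(w)=-y+(K'-K)\big(\tau y+\zeta-\nabla g^+(w)\big).
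\]
Together with \eqref{eq:grad}, the last two displays prove \eqref{eq:transfer}.

\textbf{Step 3: Covering.} To each $w'\in\Ball_r$ with $\gamma'(w')>0$, attach a point $w$ satisfying \eqref{eq:transfer}. Since $\gamma$ and $\nabla g^+$ are bounded, $|w-w'|\le C$ and $0<\varrho(w)\le C$. By Vitali's covering lemma, the balls $\Ball(w,\varrho(w))$ have a countable disjoint subfamily $\Ball(w_i,\varrho_i)$ such that each of them meets a selected ball with $\varrho(w)\le2\varrho_i$.

For that index $i$ we have $|w-w_i|\le3\varrho_i$. By \eqref{eq:transfer} and the Lipschitz property of $\Pi$, it follows that $w'\in\Ball(\Pi(w_i),C\varrho_i)$ and $\gamma'(w')\le C\varrho_i^2$. Using \eqref{eq:ball} and disjointness,
\[
\int_{\Ball_r}\gamma'\le C\sum_i\varrho_i^{n+2}\le C\sum_i\int_{\Ball(w_i,\varrho_i)}\gamma\le C\int_{\Ball_{r+C}}\gamma .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
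\begin{proof}
\textbf{Step 1: A Bound on Every Ball.} Let $\delta^*$ maximize $\psi_w$, and let $s=\frac12\sqrt n\,\|N\|\operatorname{diam}D$. By \eqref{eq:mixed},
\[
g^+(w)\le\max_{\delta\in D}\big[\psi_w(\delta)+\tfrac12\|N\||\delta-\delta^*|^2\big]
\le\max_{\delta\in D}\big[\psi_w(\delta)+s\max_i|\delta_i-\delta_i^*|\big].
\]
So $\gamma(w)$ is at most the largest of the $2n$ numbers $g^-(w\pm se_i)-g^-(w)\mp s\delta_i^*$. Each is nonnegative, because $\delta^*\in\partial g^-(w)$. Summing them gives
\[
\gamma(w)\le\sum_{i=1}^n\big[g^-(w+se_i)+g^-(w-se_i)-2g^-(w)\big].
\]
The integral of the $i$th term along a line parallel to $e_i$ is $s^2$ times the total increase of $\partial_ig^-$ on that line. This is at most $s^2\operatorname{diam}D$. By Fubini's theorem,
\begin{equation}\label{eq:morrey}
\int_{\Ball(w,r)}\gamma\le Cr^{n-1}\qquad\text{for all }w\in\R^n,\ r>0.
\end{equation}
The case $N=E=I$ gives $\cM_D(r)\le Cr^{n-1}$. Since $\beta_D$ is continuous and $\beta_D(0)>0$, we also have $\cM_D(r)\ge c$ for $r\ge1$.

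\textbf{Step 2: Reduction to the Flatness Profile.} We have
\[
\beta_D(tw)=\max_\mu\big[\tfrac12\Var_I\mu-t(s_D(w)-w^T\bar\mu)\big],
\]
which is nonincreasing in $t\ge0$. Hence
\begin{equation}\label{eq:doubling}
\cM_D(r)\le\cM_D(tr)\le t^n\cM_D(r)\qquad\text{for }t\ge1.
\end{equation}
Also $\gamma_{tI,tI}(w)=t\beta_D(w/t)$. Apply Proposition \ref{prop:compare} with $\gamma$ on the left and $\gamma_{tI,tI}$ on the right, where $t=2\|E\|$. If $N>0$, apply it also with the roles reversed and $t=\frac12\lambda_{\min}(E)$. With \eqref{eq:doubling}, we obtain for all large $r$
\begin{equation}\label{eq:mass}
\int_{\Ball_r}\gamma\le C\cM_D(r),\qquad\text{and}\qquad\int_{\Ball_r}\gamma\ge c\,\cM_D(r)\ \text{ if }N>0 .
\end{equation}
Summing over the shells $j-1\le|z|<j$ and using \eqref{eq:doubling} again gives, for small $\eps$,
\begin{equation}\label{eq:gauss}
\int\gamma(z/\eps)e^{-c|z|^2}dz\le C\eps^n\cM_D(1/\eps).
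\end{equation}

\textbf{Step 3: Removing the Extra Drift.} Let $\tilde T_t$ be the Ornstein-Uhlenbeck semigroup with drift $\Ab x$ and noise covariance $2S$. Let $\tilde\pi$ be its invariant law, and put $\tilde\cR=\int_0^\infty e^{-\rho t/2}\tilde T_t\,dt$. Formula \eqref{eq:mehler} and the inequality $ae^{-a^2/2}\le e^{-a^2/4}$ give
\[
|T_t\phi|\le2^{n/2}\tilde T_t|\phi|,\qquad|\nabla T_t\phi|\le k(t)\,\tilde T_t|\phi|,\qquad k(t)\coloneqq C(1+t^{-1/2}).
\]
By \eqref{eq:U}, $U=\cR(F+b^T\nabla U)$. Hence $|\nabla U|\le\mathcal KF+C\eps\mathcal K|\nabla U|$, where $\mathcal K=\int_0^\infty e^{-\rho t}k(t)\tilde T_t\,dt$. This operator is positive and bounded on $L^\infty$, and $F$ and $\nabla U$ are bounded. For small $\eps$, iteration gives $|b^T\nabla U|\le\sum_{j\ge1}(C\eps\mathcal K)^jF$. By the semigroup property,
\[
|U-\cR F|\le2^{n/2}\sum_{j\ge1}(C\eps)^j\int_0^\infty e^{-\rho t}(1*k^{*j})(t)\,\tilde T_tF\,dt,
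\]
where $*$ is convolution on $[0,\infty)$. Since $(1*k^{*j})(t)\le e^{\rho t/2}\big(\int_0^\infty e^{-\rho s/2}k(s)\,ds\big)^j$, the series converges for small $\eps$. We obtain the pointwise bound
\begin{equation}\label{eq:linear}
|U-\cR F|\le C\eps\,\tilde\cR F .
\end{equation}

\textbf{Step 4: Proof of (i).} By Proposition \ref{prop:wp},
\begin{equation}\label{eq:diffeo}
|w_\eps(x)-\Ab x|+\|\nabla w_\eps(x)-\Ab\|\le C\eps\qquad\text{for all }x.
\end{equation}
For small $\eps$, the map $w_\eps$ is thus a $C^1$ diffeomorphism of $\R^n$ with uniform bi-Lipschitz bounds. Changing variables in \eqref{eq:morrey} gives $\int_{\Ball(y,r)}F\le C\eps^3r^{n-1}$ for all $y$ and $r$.

The kernel of $\tilde T_t$ is at most $Cr^{-n}\exp(-c|y-e^{t\Ab}x|^2/r^2)$ with $r=\sqrt{t\wedge1}$. Summing over shells of width $r$ gives $\tilde T_tF\le C\eps^3(t\wedge1)^{-1/2}$. By \eqref{eq:linear}, $U\le C\tilde\cR F\le C\eps^3$.

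\textbf{Step 5: Proof of (ii) and (iii).} Integrate \eqref{eq:linear} against $\pi$. The invariance of $\pi$ and $\tilde\pi$, together with $\pi\le2^{n/2}\tilde\pi$, gives
\[
\Big|\Gamma(\eps)-\frac1\rho\int F\,d\pi\Big|\le C\eps\int F\,d\tilde\pi .
\]
By \eqref{eq:diffeo}, $|w_\eps^{-1}(z)-\Ab^{-1}z|\le C\eps$ and $\det\nabla w_\eps=\det\Ab+O(\eps)$. So the image of $\tilde\pi$ under $w_\eps$ has density at most $Ce^{-c|z|^2}$. The density of the image of $\pi$ differs from that of $Y$ by at most $C\eps e^{-c|z|^2}$. Thus
\[
\Big|\Gamma(\eps)-\frac{\eps^2}\rho\E\,\gamma(Y/\eps)\Big|\le C\eps^3\int\gamma(z/\eps)e^{-c|z|^2}dz .
\]
Now \eqref{eq:gauss} proves (ii) and the upper bound in (iii). The density of $Y$ is bounded below on $\Ball_1$. If $N>0$, then \eqref{eq:mass} gives $\E\,\gamma(Y/\eps)\ge c\eps^n\cM_D(1/\eps)$, and the lower bound in (iii) follows from (ii).
\end{proof}

\section{Proofs of Theorems \ref{thm:ellipsoid}, \ref{thm:box} and \ref{thm:lq}}\label{app:geometry}

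\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
\textbf{Step 1: The Static Values.} Note that $\lambda_-\le\lambda_+$, since $N\ge0$. For $\lambda\ge0$ let
\[
g_\lambda(w)=\max_{\delta\in D}\big[\psi_w(\delta)+\tfrac\lambda2(1-\delta^TM\delta)\big].
\]
If $\bar\mu=z$, then $\Var_E\mu\le\lambda_+\Var_M\mu\le\lambda_+(1-z^TMz)$. Equality holds when $\mu$ sits on the endpoints of the chord through $z$ in a direction $e$ with $Ee=\lambda_+Me$. Hence $g^+=g_{\lambda_+}$.

Also $g^-=g_{\lambda_-}$. This is immediate if $\lambda_-=0$. Otherwise $K+\lambda_-M$ has a null direction, along which the objective defining $g_{\lambda_-}$ is affine. Its maximum is therefore attained on the boundary of $D$, where the nonnegative added term vanishes.

\textbf{Step 2: The Static Gap.} For $\lambda>\lambda_-$ we have $K+\lambda M>0$, so the maximizer is unique. It equals $(K+\lambda M)^{-1}w$ if this point lies in $D$, and it lies on the boundary otherwise. Differentiating in $\lambda$ by the envelope theorem and integrating,
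\[
\gamma(w)=\frac12\int_{\lambda_-}^{\lambda_+}\big(1-|M^{1/2}(K+\lambda M)^{-1}w|^2\big)_+\,d\lambda .
\]
Thus $\gamma$ has compact support. Since $\frac12\int(1-|y|^2)_+dy=\omega_n/(n+2)$, we get $\int\gamma=\kappa$.

Moreover, $\gamma\equiv0$ if and only if $\lambda_-=\lambda_+$. This means that $e^T(E-N)e=\lambda_+e^TMe$ for some $e\ne0$. Since $E\le\lambda_+M$ and $N\ge0$, it is equivalent to $Ee=\lambda_+Me$ and $B^Te=0$. The criterion now follows from Appendix \ref{app:value}.

\textbf{Step 3: Asymptotics.} Steps 1 and 2 apply to any pair $(N,E)$. In particular $\beta_D$ has compact support, so $\cM_D$ is bounded. Theorem \ref{thm:gap}(ii) then gives the formula for $\Gamma$.

By \eqref{eq:diffeo}, $F$ is supported in $\Ball_{C\eps}$ and $\int F=\eps^{n+2}\kappa(1+O(\eps))/|\det\Ab|$. For $x\ne0$, the kernels of $\cR$ and $\tilde\cR$ at $x$ are smooth near $y=0$. The pointwise formula follows from \eqref{eq:linear}.
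\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Let $\gamma_i$ be the static gap on $[-1,1]$ for the scalars $(N_{ii},E_{ii})$. The preceding proof with $n=1$ gives
\[
\int\gamma_i=\frac23\int_{(-K_{ii})_+}^{E_{ii}}(K_{ii}+\lambda)\,d\lambda=\frac13\big(N_{ii}^2-(K_{ii})_+^2\big).
\]
Let $c_0=\max_j\sum_i(|N_{ij}|+|E_{ij}|)$, and suppose $|w_j|>c_0$. Then $w_j-(Nz)_j+(E\delta)_j$ has the sign of $w_j$ for all $z,\delta\in D$. So every maximizer of $\psi_w$ has $\delta_j=\sgn w_j$. By Proposition \ref{prop:static}, every maximizer of $\Psi_w$ is concentrated on the same face.

If $|w_j|>c_0$ for all $j$, it follows that $\gamma(w)=0$. If this holds for all $j\ne i$, both problems reduce to one edge, and
\[
\gamma(w)=\hat\gamma_i(w)\coloneqq\gamma_i\Big(w_i-\sum_{j\ne i}K_{ij}\sgn w_j\Big),
\]
with the convention $\sgn0=1$. In particular $\hat\gamma_i$ vanishes for $|w_i|>c_0$. Therefore $\gamma-\sum_i\hat\gamma_i$ is bounded, and it vanishes unless at least two coordinates lie in $[-c_0,c_0]$. For $w=Y/\eps$ that event has probability $O(\eps^2)$.

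Substituting $y_i=\eps s$ and expanding the density of $Y$ about $y_i=0$ gives
\[
\E\,\hat\gamma_i(Y/\eps)=\frac{\eps}{\sqrt{2\pi\Theta_{ii}}}\int\gamma_i+O(\eps^2).
\]
Theorem \ref{thm:gap}(ii) and $\cM_D(r)\le Cr^{n-1}$ yield the expansion. If $B\ne0$, then some $N_{ii}>0$ and the leading coefficient is positive. By Theorem \ref{thm:value} there is then no value for any $\eps>0$. If $B=0$, the convexity condition of that theorem holds trivially.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lq}]
By Theorem \ref{thm:gap}(iii), it suffices to find the order of $\cM_D(r)$ as $r\to\infty$.

\textbf{Step 1: Polytopes.} Let $[\delta^1,\delta^2]$ be an edge. On its normal cone, which has dimension $n-1$, the uniform measure on the two endpoints gives $\beta_D\ge\frac18|\delta^1-\delta^2|^2$. Since $\beta_D$ is Lipschitz, it is bounded below on a neighborhood of this cone of fixed width. With the general upper bound, $\cM_D(r)\asymp r^{n-1}$.

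\textbf{Step 2: Upper Bound for $1<q<\infty$.} Let $q'=q/(q-1)$ and $\varphi(s)=|s|^q/q$. For $w\ne0$ let $t=\|w\|_{q'}$. The maximizer $\delta^*$ of $w^T\delta$ satisfies $w_i=t\varphi'(\delta_i^*)$. For $\delta=\delta^*+z\in D$ we have $\sum_i\varphi(\delta_i)\le\sum_i\varphi(\delta_i^*)$, and so
\[
-w^Tz\ge t\sum_i\big[\varphi(\delta_i^*+z_i)-\varphi(\delta_i^*)-\varphi'(\delta_i^*)z_i\big].
\]
If $q\le2$, each bracket is at least $\frac{q-1}2z_i^2$. By \eqref{eq:betaup}, $\beta_D$ then has compact support, so $\cM_D(r)\asymp1$.

Now let $q>2$ and $\alpha=1/(q-2)$. The $i$th bracket equals
\[
(q-1)z_i^2\int_0^1(1-s)|\delta_i^*+sz_i|^{q-2}ds\ge c\big(|\delta_i^*|^{q-2}z_i^2+|z_i|^q\big).
\]
The inequality holds because the integral is continuous, homogeneous of degree $q-2$ in $(\delta_i^*,z_i)$, and positive away from the origin. By \eqref{eq:betaup},
\[
\beta_D(w)\le\sum_i\sup_{s\in\R}\big[(\tfrac12-ct|\delta_i^*|^{q-2})s^2-ct|s|^q\big].
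\]
The $i$th term is at most $Ct^{-2\alpha}$. It vanishes unless $|\delta_i^*|\le Ct^{-\alpha}$, in which case $|w_i|=t|\delta_i^*|^{q-1}\le Ct^{-\alpha}$. Hence
\[
\beta_D(w)\le C|w|^{-2\alpha}\sum_i\mathbf 1\{|w_i|\le C|w|^{-\alpha}\}.
\]
Each of these sets meets the sphere of radius $t\ge1$ in area at most $Ct^{n-2-\alpha}$. Thus $\cM_D(r)\le C\big(1+\int_1^rt^{n-2-3\alpha}dt\big)$.

\textbf{Step 3: Lower Bound for $2<q<\infty$.} Write $w=(w_1,\hat w)$, and now let $t=\|\hat w\|_{q'}\ge1$. Choose $\xi\in\R^{n-1}$ with $\|\xi\|_q=1$ and $\hat w^T\xi=t$, and let $s=(4t)^{-\alpha}$, so that $ts^q=s^2/4$. Test $\beta_D$ with the uniform measure on the two points $(\pm s,(1-s^q)^{1/q}\xi)\in D$. Since $(1-s^q)^{1/q}\ge1-s^q$ and $s_D(w)=\|w\|_{q'}\le t+|w_1|^{q'}t^{1-q'}$,
\[
\beta_D(w)\ge\tfrac14s^2-|w_1|^{q'}t^{1-q'} .
\]
We have $1-q'-\alpha q'=-2\alpha$. So for a sufficiently small $c'>0$, the bound $\beta_D(w)\ge ct^{-2\alpha}$ holds whenever $|w_1|\le c't^{-\alpha}$. Integrate in $w_1$ and then in $\hat w$, and use \eqref{eq:doubling}. Together with Step 2, this gives
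\[
\cM_D(r)\asymp1+\int_1^rt^{n-2-3\alpha}\,dt .
\]
The right side has order $1$, $\log r$ or $r^{n-1-3\alpha}$ according as $3\alpha$ is greater than, equal to or less than $n-1$. These are the cases $q<q_c$, $q=q_c$ and $q>q_c$. Setting $r=1/\eps$ and multiplying by $\eps^{n+2}$ gives the stated rates.
\end{proof}

\end{appendices}
\end{document}
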